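# Optimal Batch–Test Trade-offs for Learning a Hidden Set from an Arbitrary Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner must identify a hidden set of at most $d$ items from a known class $\mathcal E$. Each test reports whether a chosen pool meets the hidden set. This is exact learning of disjunctions from membership queries, also known as group testing on general set systems. It is known that $O(\log|\mathcal E|+d)$ sequential tests suffice, and that $O(d\log|\mathcal E|)$ tests suffice in a single batch. We determine the whole trade-off between these extremes. For every number $s$ of batches, the worst-case deterministic cost is $\Theta(d^{1/s}\log|\mathcal E|+d)$, with absolute constants, once $|\mathcal E|$ exceeds a fixed polynomial in $d$. We also consider a hidden set drawn from an arbitrary prior with entropy $H$ and mean size $\mu$. Here we give a zero-error policy that uses, in expectation, $H/(1-\epsilon)+O(1+\mu/\epsilon)$ tests and $O(1+\log(1+\mu)/\epsilon)$ batches. Logarithmically many batches are necessary to come within a constant factor of the sequential cost, even with randomization and constant error.

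## 1. Introduction

A learner that chooses its own queries can save effort by using prior knowledge about the target and by reacting to earlier answers. The second saving costs time. When a query is a laboratory assay, for example, many queries can run together, but each round of feedback is slow.

We study this tension for group testing with arbitrary prior knowledge. The target is a set $X$ of at most $d$ items from a known class of at most $2^h$ candidates. A test asks whether a pool contains an item of $X$, so it is a membership query (Angluin 1988) to the disjunction $\bigvee_{v\in X}x_v$. The class may describe, for instance, which groups of people can plausibly be infected together.

For the class of all sets of size at most $d$, two batches are as good as full adaptivity, up to a constant factor. For general classes the picture was incomplete. Sequential policies use $O(h+d)$ tests, whereas the best bound for $s$ batches was $O(sd^{1/s}h+sd)$, which never falls below order $h\log d$. To our knowledge, no lower bound beyond $\Omega(h+d)$ was known for any $s\ge2$. Thus it was open whether two batches always match the sequential bound, and also whether $O(\log d)$ batches do. Our contributions are as follows.

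- For every $s$, we give a deterministic $s$-batch policy that uses $O(d^{1/s}h+d)$ tests (Theorem 1). In particular, $O(\log d)$ batches match the sequential bound.
- We prove a matching lower bound for every $s$, including $s=1$, whenever $h\ge C\log(2d)$ (Theorem 2).
- For an arbitrary prior, we approach the entropy bound with a number of batches that is logarithmic in the mean size of $X$. This number depends on neither the entropy nor the number of items (Theorem 3).
- We show that randomization and constant error can reduce the term $d^{1/s}h$ by a factor of at most $O(\log^2 d^{1/s})$, for $s\le\log d$ and $h\ge C\log^3d$ (Theorem 4). Hence logarithmically many batches are necessary in both settings.

## 2. Related Work

Aldridge et al. (2019) survey classical group testing, where the two-batch result above is due to De Bonis et al. (2005). Gonen et al. (2022) introduced general set systems and gave a one-batch policy with $O(dh)$ tests, as well as a sequential policy. Vorobyev (2022) improved the sequential bound to $O(h+d)$. De Bonis (2023) obtained $O(\sqrt d\,h)$ tests with three batches. De Bonis (2024) obtained the $s$-batch bound quoted above and a one-batch lower bound for sufficiently large classes. We use her idea of testing the items of a surviving candidate individually and continuing on the remaining items. Her policy pays for a union bound over the whole class in every batch. We replace this by a potential that charges for $h$ only once across the intermediate batches.

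Nikpey et al. (2024) allow an arbitrary prior and give a sequential policy with $O(H+\mu+1)$ expected tests. It combines balanced pools with individual tests of likely items, as does ours. The general results of Ghuge et al. (2021) for correlated items give $O(\log|\mathcal E|)$ batches with a logarithmic loss in cost. In Section 5 we extend a batch while the expected gain, averaged over the pending outcomes, stays above a threshold. Rules of this kind are due to Esfandiari et al. (2021) and Tang and Yuan (2021). Their batch bounds rely on adaptive submodularity, which we do not assume.

Our covering inequality (Lemma 4) is related to the private-subset argument for cover-free families (Erdős et al. 1985). For independently defective items, similar estimates follow from correlation inequalities (Mézard and Toninelli 2011), but we need a fixed number of defectives. The hidden path in Section 5.3 is in the spirit of round elimination (Miltersen et al. 1998).

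## 3. Preliminaries and Problem Formulation

### 3.1. Items and Tests

Let $V$ be a set of $n$ items and let $X\subseteq V$ be hidden. A *test*, or *pool*, is a set $Q\subseteq V$. Its outcome $Q(X)$ is $1$ (positive) if $Q\cap X\ne\emptyset$ and $0$ otherwise. A test *separates* $Y$ and $Z$ if $Q(Y)\ne Q(Z)$. Logarithms are to base two.

### 3.2. Policies and Problem Formulation

A *policy* submits tests in batches. The tests of a batch, and their number, may depend on the outcomes of earlier batches only.

In the worst-case problem, the policy knows a class $\mathcal E\subseteq2^V$ and must identify every $X\in\mathcal E$. For $h\ge1$, let $T(s,d,h)$ be the least number with the following property: every class of at most $2^h$ sets of size at most $d$, over any ground set, has a deterministic policy with at most $s$ batches and at most $T(s,d,h)$ tests.

In the average-case problem, $X$ is drawn from a known prior. We write $H$ for its entropy and $\mu=\mathbb E|X|$.

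### 3.3. Random Pools

For $A\subseteq V$, let $\mathcal D_A(\lambda)$ be the distribution of a pool that contains each item of $A$ independently with probability $1-e^{-\lambda}$. For $Y,Z\subseteq A$,
$$\Pr[Q(Y)=0,\ Q(Z)=1]=e^{-\lambda|Y|}\bigl(1-e^{-\lambda|Z\setminus Y|}\bigr).\tag{1}$$
The next lemma is the standard one-batch argument (Gonen et al. 2022, De Bonis 2023).

**Lemma 1.** *Consider at most $2^h$ sets of size at most $k$, and let $1\le u\le k$. There are $O(kh/u)$ tests such that any two of the sets with identical outcomes satisfy $|Z\setminus Y|<u$.*

*Proof:* Take $\lambda=1/k$. By (1), a pair with $|Z\setminus Y|\ge u$ is separated with probability at least $u/(6k)$. With $\lceil6k(2h+1)/u\rceil$ independent pools, some such pair remains unseparated with probability at most $4^he^{-2h-1}<1/2$. $\Box$

## 4. Arbitrary Classes

Throughout this section, $K=d^{1/s}$.

### 4.1. Algorithm Design

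Let $L=\lfloor\log(2d)\rfloor$. Since $d^{1/L}\le2$, we may assume $s\le L$.

The policy keeps an *active set* $A$, initially $V$, from which all pools are drawn. To *retire* an item is to remove it from $A$ and test it individually in the next batch. These individual outcomes are used only in the final output. The policy also keeps the list $\mathcal F$ of *residuals*: the intersections with $A$ of the candidates consistent with the pooled tests.

A nonempty residual $Y$ has *level* $\ell\in\{0,\dots,L-1\}$ if $2^\ell\le|Y|<2^{\ell+1}$, and it has *weight* $2^{|Y|}$. Let $W_\ell$ be the total weight at level $\ell$, and define
$$\Phi(\mathcal F)=\sum_\ell2^\ell W_\ell^\gamma,\qquad \frac1\gamma=\frac{h+d/K}{s}+\log(2L).$$
Empty residuals contribute nothing. Since $\gamma\le1$, the potential $\Phi$ is subadditive over any partition of a list. Also, $(2L)^\gamma\le2$.

When $\Phi(\mathcal F)>0$, put $q_\ell=2^\ell W_\ell^\gamma/\Phi(\mathcal F)$. A *mixed pool* is obtained by choosing $\ell$ with probability $q_\ell$ and sampling from $\mathcal D_A(2^{-\ell})$. Let $\sigma(Y,Z)$ be the probability that a mixed pool separates $Y$ and $Z$. For $Y$ at level $\ell$, put $\nu(Y)=2^{|Y|}/W_\ell$, so that every nonempty level has $\nu$-mass one. Finally, let $t=\lceil C_1K/\gamma\rceil$ for a large constant $C_1$.

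The policy proceeds as follows.

- **First batch, if $s\ge2$.** Apply Lemma 1 with $k=d$ and $u=d/K$. Retire all items of one consistent candidate.
- **Batches $2,\dots,s-1$.** If $\Phi(\mathcal F)=0$, use no pools. Otherwise draw $t$ independent mixed pools, redrawing until
$$\sum_{Y\sim Z}\nu(Y)\nu(Z)e^{t\sigma(Y,Z)}\le4L^2.\tag{2}$$
The sum is over ordered pairs of nonempty residuals with identical outcomes, including $Y=Z$. Run the tests, and let $\mathcal C$ be the nonempty residuals consistent with the outcomes. If $\mathcal C$ is nonempty, choose a *center* $Z\in\mathcal C$ that minimizes $\sum_{Y\in\mathcal C}\nu(Y)e^{t\sigma(Y,Z)}$. Retire the set $D\subseteq Z$ given by Lemma 3 below.
- **Last batch.** Apply Lemma 1 to the residuals with $k=K$ and $u=1$. Output the identified residual together with the positive retired items.

Since $(1-\sigma)^te^{t\sigma}\le1$, the left side of (2) has expectation at most $L^2$. Each draw therefore succeeds with probability at least $3/4$.

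### 4.2. Performance Analysis

**Theorem 1.** *For all $s,d,h\ge1$, we have $T(s,d,h)=O(d^{1/s}h+d)$.*

The proof rests on two lemmas about an intermediate batch. Write $\tau=\gamma t$, and let $\mathcal G-D$ be the list obtained by deleting $D$ from every member of $\mathcal G$.

**Lemma 2.** *Let $\mathcal G\subseteq\mathcal C$ lie in level $\ell$, and suppose that $\sigma(Y,Z)\ge a$ for all $Y\in\mathcal G$, where $Z$ is the center. If every nonempty member of $\mathcal G-D$ has level at most $j$, then*
$$\Phi(\mathcal G-D)\le4\cdot2^{j-\ell}q_\ell\,e^{-\tau a/2}\,\Phi(\mathcal F).$$

*Proof:* By (2) and the choice of $Z$,
$$\nu(\mathcal G)^2e^{ta}\le\nu(\mathcal C)\sum_{Y\in\mathcal C}\nu(Y)e^{t\sigma(Y,Z)}\le4L^2.$$
Hence $\nu(\mathcal G)^\gamma\le2e^{-\tau a/2}$. Deleting items does not increase weights, so $\Phi(\mathcal G-D)\le2^{j+1}(W_\ell\,\nu(\mathcal G))^\gamma$. The claim follows from the definition of $q_\ell$. $\Box$

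**Lemma 3.** *There is a set $D\subseteq Z$ with $|D|\le4t$ such that $\Phi(\mathcal C-D)=O(\Phi(\mathcal F)/\tau)$, with an absolute constant.*

*Proof:* Let $\ell^*$ be the level of $Z$, and let $c>0$ be a small absolute constant. We partition $\mathcal C$ and use subadditivity.

First consider $Y$ at a level $\ell$ with $|\ell-\ell^*|\ge2$. Let $j$ lie between $\ell$ and $\ell^*$, endpoints included. The smaller of $Y$ and $Z$ has fewer than $2^{j+1}$ items, and the larger has at least $2^{j-1}$ items outside it. By (1), a pool from $\mathcal D_A(2^{-j})$ separates them with probability at least $c$. Thus $\sigma(Y,Z)\ge c\,r_\ell$, where $r_\ell$ is the sum of $q_j$ over these $j$.

For any $D$, Lemma 2 now bounds the total contribution of these levels by
$$4\Phi(\mathcal F)\sum_{|\ell-\ell^*|\ge2}q_\ell e^{-c\tau r_\ell/2}\le8\Phi(\mathcal F)\int_0^\infty e^{-c\tau y/2}\,dy=O(\Phi(\mathcal F)/\tau).$$
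Here the sum on each side of $\ell^*$ is bounded by a lower Riemann sum of the integral.

Next consider one of the at most three levels with $|\ell-\ell^*|\le1$. Both $Y$ and $Z$ have fewer than $4\cdot2^\ell$ items. Applying (1) with $\lambda=2^{-\ell}$ gives
$$\sigma(Y,Z)\ge c\,q_\ell2^{-\ell}\max\{|Y\setminus Z|,|Z\setminus Y|\}.\tag{3}$$
We distinguish two cases.

*Case 1: $|Z|\le t$.* Take $D=Z$, and group the residuals of level $\ell$ by the level $j$ of $Y\setminus Z$. Put $y_j=2^{j-\ell}q_\ell$. By (3) and Lemma 2, these residuals contribute at most $4\Phi(\mathcal F)\sum_jy_je^{-c\tau y_j/2}$. Since $y_j=2(y_j-y_{j-1})$, the sum is at most $2\int_0^\infty e^{-c\tau y/2}dy=O(1/\tau)$.

*Case 2: $|Z|>t$.* The residuals with $|Z\setminus Y|\ge|Z|/2$ have $\sigma(Y,Z)\ge cq_\ell/4$. For any $D$, they contribute at most $4q_\ell e^{-c\tau q_\ell/8}\Phi(\mathcal F)=O(\Phi(\mathcal F)/\tau)$.

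Let $\mathcal G$ consist of the other residuals in the three levels, so $\nu(\mathcal G)\le3$. Put each item of $Z$ into $D$ independently with probability $t/|Z|$. For $Y\in\mathcal G$,
$$\mathbb E\,2^{-|Y\cap D|}=\Bigl(1-\frac t{2|Z|}\Bigr)^{|Y\cap Z|}\le e^{-t/4}.$$
By Markov's inequality, with probability at least $1/4$ we have both $|D|\le4t$ and $\sum_{Y\in\mathcal G}\nu(Y)2^{-|Y\cap D|}\le6e^{-t/4}$. For such a $D$,
$$\Phi(\mathcal G-D)\le\sum_\ell2^{\ell+1}\bigl(6e^{-t/4}W_\ell\bigr)^\gamma\le12e^{-\tau/4}\Phi(\mathcal F)=O(\Phi(\mathcal F)/\tau).\quad\Box$$

*Proof of Theorem 1:* If $s\ge2$, all residuals have size less than $d/K=K^{s-1}$ after the first batch. So for $s\le2$, the size assumption of the last batch holds.

Let $s\ge3$. After the first batch, $W_\ell\le2^{h+d/K}$ for every $\ell$, and hence $\Phi\le2^{s+1}K^{s-1}$. Choose $C_1$ so that Lemma 3 reduces $\Phi$ by a factor of at least $32K$. Every nonempty residual has size less than $2\Phi$. Before the last batch, all sizes are therefore at most
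$$2^{s+2}K^{s-1}(32K)^{-(s-2)}=2^{12-4s}K\le K.$$
Thus the last batch determines $X\cap A$. Every retired item has been tested by then, so the output is $X$.

The first and last batches use $O(Kh)$ pools, and the first retirement costs at most $d$ tests. The intermediate batches and their retirements cost at most
$$5st=O\bigl(Kh+d+Ks\log(2L)\bigr).$$
They occur only if $s\ge3$, in which case $K\le d^{1/3}$ and the last term is $O(d)$. These bounds hold for every accepted draw, so fixing the draws gives a deterministic policy. $\Box$

*Remark:* Every acceptance condition can be checked by enumerating pairs of candidates. With $h=\max\{1,\log|\mathcal E|\}$, the batches can be built with an expected number of arithmetic operations polynomial in $n$ and $|\mathcal E|$.

### 4.3. Bounding the Number of Tests from Below

**Theorem 2.** *There is an absolute constant $C$ such that $T(s,d,h)=\Omega(d^{1/s}h+d)$ for all $s,d\ge1$ and $h\ge C\log(2d)$.*

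We first show that $k$ random items mask a further random item with probability at least $e^{-4t/k}$, whatever the $t$ tests are.

**Lemma 4.** *Let $k\ge2$, and let $Z_0,\dots,Z_k$ be independent, identically distributed subsets of $\{1,\dots,t\}$. Then*
$$\Pr[Z_0\subseteq Z_1\cup\dots\cup Z_k]\ge e^{-4t/k}.$$

*Proof:* Put $\delta=\pi/(2k)$ and $z=\tan^2\delta\le4/k^2$. Let $p(S)=\Pr[S\subseteq Z_1]$, and define
$$R=\sum_{S\subseteq Z_0}\frac{z^{|S|}}{p(S)}.$$
Then $\mathbb ER\le(1+z)^t$. Condition on $Z_0$. For fixed $B\subseteq Z_0$ and $u\in[0,1]$, with the convention $0^0=1$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,u^{|B\setminus Z_1|}=\sum_{S\subseteq B}(1-u)^{|S|}u^{|B|-|S|}p(S)\ge\frac{\bigl(\sqrt u+\sqrt{(1-u)z}\bigr)^{2|B|}}R.$$
Let $u_j=\sin^2(j\delta)$. For $0\le j<k$,
$$\sqrt{u_j}+\sqrt{(1-u_j)z}=\frac{\sin((j+1)\delta)}{\cos\delta}\ge\sqrt{u_{j+1}}.$$
Writing $B_i=Z_0\setminus(Z_1\cup\dots\cup Z_i)$, we obtain
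$$\mathbb E\,u_j^{|B_{k-j}|}\ge R^{-1}\,\mathbb E\,u_{j+1}^{|B_{k-j-1}|}.$$
Since $u_0=0$ and $u_k=1$, iteration yields $\Pr[B_k=\emptyset\mid Z_0]\ge R^{-k}$. By Jensen's inequality, $\mathbb ER^{-k}\ge(1+z)^{-tk}\ge e^{-4t/k}$. $\Box$

*Proof of Theorem 2:* A class of singletons needs $\lfloor h\rfloor$ tests. The class of all $d$-subsets of $d+1$ items needs $d$ tests, because only individual tests are informative. We may therefore assume that $K\ge8$ and that $Kh/d$ exceeds a large constant. With $c=10^{-4}$, this gives
$$s\le\log d,\qquad d/K\le ch,\qquad s\log(2d)\le ch.\tag{4}$$
For $s=1$, the last inequality is the hypothesis. For $s\ge2$, it follows from $d/K\ge\sqrt d$. We show that $T=\lfloor cKh\rfloor$ tests do not suffice.

*Parameters.* Let $\log n=\lfloor h/(24s)\rfloor$. By (4), $\log n\ge h/(48s)\ge200\log(2d)$. It follows that $h\le\log^2n$ and $T<n$. For $1\le i\le s$, put
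$$\kappa_i=\frac d4\Bigl(\frac2K\Bigr)^{i-1},\qquad k_i=\lfloor\kappa_i\rfloor.$$
Then $\kappa_s\ge Ks/4\ge2$, $\sum_i\kappa_i\le d/2$, and $\sum_{i'>i}\kappa_{i'}\le4\kappa_i/K$.

*Good tuples.* Fix $i$, a nonempty $U\subseteq V$, and a list of $t\le T$ tests. For $y\in U^{k_i}$, let $U(y)$ consist of the items $x\in U$ such that every listed test containing $x$ also contains an entry of $y$. Put $\rho=e^{-4t/k_i}/2$, and call $y$ *good* if $|U(y)|\ge\rho|U|$.

Apply Lemma 4 to the set of tests containing a uniform item of $U$. It gives $\mathbb E_y|U(y)|\ge2\rho|U|$. Hence the good tuples have density $p\ge\rho(|U|/n)^{k_i}$ in $V^{k_i}$.

There is a sequence $y^i_1,y^i_2,\dots$ in $V^{k_i}$ that, for every $U$ and every list, contains a good tuple at some index $j\le n^3/p$. Indeed, a uniformly random sequence fails for a given choice with probability at most $e^{1-n^3}$, and there are at most $2^{n^2+1}$ choices. Fix such a sequence for each $i$.

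*The class.* Identifying tuples with their sets of entries, let
$$\mathcal E=\Bigl\{y^1_{j_1}\cup\dots\cup y^s_{j_s}\cup\{x\}:\ x\in V,\ \ \prod_ij_i\le2^{h/4}\Bigr\}.$$
Every member has at most $d$ items. The number of index vectors is at most $2^{h/2}(\sum_jj^{-2})^s\le2^{h/2+s}$. Thus $|\mathcal E|\le n2^{h/2+s}\le2^h$.

*The adversary.* Consider a policy with batch sizes $t_1,\dots,t_s\ge0$, chosen adaptively, whose sum is at most $T$. Start from $U_0=V$. In batch $i$, take the first tuple $y^i_{j_i}$ that is good for $U_{i-1}$ and the tests of this batch. Answer according to $X_i=y^1_{j_1}\cup\dots\cup y^i_{j_i}$, and set $U_i=U_{i-1}(y^i_{j_i})$.

Every negative test of batch $i$ avoids $U_i$, and all later tuples lie in $U_i$. Therefore $X_s\cup\{x\}$ agrees with all answers for every $x\in U_s$.

Let $\ell_i=\log(2e^{4t_i/k_i})\le1+12t_i/\kappa_i$, so that $|U_i|\ge2^{-\ell_i}|U_{i-1}|$. By (4),
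$$\log(2d)+\sum_i\ell_i\le\log(2d)+s+\frac{48T}{Ks}\le\frac{50ch}s\le\log n.$$
Hence $|U_s|\ge2d$. Moreover,
$$\sum_i\log j_i\le3s\log n+\sum_i\ell_i+\sum_i\ell_i\sum_{i'>i}k_{i'}\le\frac h8+50ch+\frac{2d+48T}K\le\frac h4.$$
So every set $X_s\cup\{x\}$ belongs to $\mathcal E$. Two different items of $U_s\setminus X_s$ give two candidates that the policy has not distinguished. $\Box$

## 5. Arbitrary Priors

We now let $X$ have an arbitrary known distribution. A parameter $\epsilon\in(0,1)$ controls the trade-off between tests and batches.

### 5.1. Algorithm Design

Let $\psi_i$ denote the outcomes of the first $i$ batches. While batch $i$ is being assembled, let $O$ be the unobserved outcomes of the tests already in it. Let $X'$ be a conditionally independent copy of $X$ given $(\psi_{i-1},O)$. The *gain* of a further test is
$$\Delta(Q)=2\Pr[Q(X)\ne Q(X')\mid\psi_{i-1}].$$
It averages over $O$, so it can be computed without waiting.

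Starting from $A_0=V$, batch $i$ is formed as follows.

- Let $D_i=\{v\in A_{i-1}:\Pr[v\in X\mid\psi_{i-1}]\ge\epsilon/4\}$. Put $A_i=A_{i-1}\setminus D_i$ and $Y_i=X\cap A_i$. Include an individual test for every item of $D_i$, and include the pool $A_i$.
- Call the batch *regular* if $\Pr[Y_i=\emptyset\mid\psi_{i-1}]<1/2$. In that case, choose $\lambda>0$ with $\mathbb E[e^{-\lambda|Y_i|}\mid\psi_{i-1}]=1/2$. While
$$\mathbb E_{Q\sim\mathcal D_{A_i}(\lambda)}\,\Delta(Q)\ge1-\epsilon,\tag{5}$$
add a *greedy test* $Q$ with $\Delta(Q)\ge1-\epsilon$ and recompute the gains.
- Run the batch. If the pool $A_i$ is negative, stop and output the items whose individual tests were positive.

The output is always correct. The left side of (5) is an explicit sum over pairs in the support of the prior, so a greedy test can be found deterministically by the method of conditional expectations.

### 5.2. Performance Analysis

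**Lemma 5.** *In expectation, the policy uses at most $H/(1-\epsilon)$ greedy tests and at most $4\mu/\epsilon$ individual tests on the sets $D_i$.*

*Proof:* Fix $\psi_{i-1}$ and let $p=\Pr[Q(X)=1\mid\psi_{i-1},O]$. Then $\Delta(Q)=\mathbb E[4p(1-p)]$. The binary entropy of $p$ is at least $4p(1-p)$, so each greedy test adds at least $1-\epsilon$ bits to the conditional entropy of its batch. In particular, batches are finite. The full transcript is a function of $X$, and the chain rule gives the first bound.

For the second, the sets $D_i$ are disjoint, and so $(\epsilon/4)\,\mathbb E\sum_i|D_i|\le\mathbb E\sum_i|X\cap D_i|\le\mu$. $\Box$

When (5) fails, the pending outcomes must either reveal information about the size of $Y_i$ or expose a fraction of its items. The following potential measures both effects. Let $F_i(j)=\Pr[|Y_i|\le j\mid\psi_{i-1}]$, and put
$$\Psi_i=\sum_{j\ge0}\frac{\bigl(1-F_i(j)\bigr)+\bigl(1-F_i(j)^2\bigr)}{j+1}.$$
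After termination, we set $Y_i=\emptyset$ and $\Psi_i=0$.

**Lemma 6.** *We have $\Psi_1\le3\log(1+\mu)$. The drop $\Psi_i-\mathbb E[\Psi_{i+1}\mid\psi_{i-1}]$ is always nonnegative, and it is at least $\epsilon/8$ if batch $i$ is regular.*

*Proof:* Write $\operatorname{har}(k)=\sum_{j=1}^k1/j\le\log(1+k)$. Then
$$\sum_{j\ge0}\frac{1-F_i(j)}{j+1}=\mathbb E[\operatorname{har}(|Y_i|)\mid\psi_{i-1}].$$
The first claim follows from $1-F^2\le2(1-F)$ and Jensen's inequality.

Condition on $\psi_{i-1}$ from now on. Let $G(j)=\Pr[|Y_i|\le j\mid\psi_i]$. We have $\mathbb EG(j)=F_i(j)$, and $F_{i+1}(j)\ge G(j)$ because $Y_{i+1}\subseteq Y_i$. Also, $\operatorname{har}(k)-\operatorname{har}(k')\ge(k-k')/k$ for $0\le k'\le k$, reading $0/0$ as $0$. The drop is therefore at least $P_1+P_2$, where
$$P_1=\sum_{j\ge0}\frac{\operatorname{Var}G(j)}{j+1},\qquad P_2=\mathbb E\,\frac{|Y_i\cap D_{i+1}|}{|Y_i|}.$$

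Suppose that the batch is regular. Write $Y=Y_i$, and let $Y'$ be a conditionally independent copy of $Y$ given $\psi_i$. By (1) and the choice of $\lambda$, the left side of (5) for the completed batch equals $2-4\,\mathbb Ee^{-\lambda|Y\cup Y'|}$. Since (5) fails,
$$\mathbb Ee^{-\lambda|Y\cup Y'|}>\frac{1+\epsilon}4.\tag{6}$$
Using $1-e^{-x}\le x$ and $xe^{-x}\le1/2$, we also have
$$e^{-\lambda|Y\cup Y'|}-e^{-\lambda|Y|}e^{-\lambda|Y'|}\le\lambda e^{-\lambda|Y|}\,|Y\cap Y'|\le\frac{|Y\cap Y'|}{2|Y|}.\tag{7}$$

Let $w_j=e^{-\lambda j}(1-e^{-\lambda})$ for $j\ge0$. These numbers decrease and sum to one, so $w_j\le1/(j+1)$. Furthermore, $\mathbb E[e^{-\lambda|Y|}\mid\psi_i]=\sum_jw_jG(j)$, and this variable has mean $1/2$. By convexity of the variance,
$$\mathbb E\bigl[e^{-\lambda|Y|}e^{-\lambda|Y'|}\bigr]=\frac14+\operatorname{Var}\Bigl(\sum_jw_jG(j)\Bigr)\le\frac14+P_1.$$
By the definition of $D_{i+1}$,
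$$\mathbb E\bigl[|Y\cap Y'|\bigm|Y,\psi_i\bigr]=\sum_{v\in Y}\Pr[v\in X\mid\psi_i]\le\frac\epsilon4|Y|+|Y\cap D_{i+1}|.$$
Substituting these two bounds into (6) and (7) gives $\epsilon/4<P_1+\epsilon/8+P_2/2$. Hence $P_1+P_2\ge\epsilon/8$. $\Box$

**Theorem 3.** *For every prior and every $\epsilon\in(0,1)$, the policy identifies $X$ without error. In expectation, it uses at most*
$$\frac H{1-\epsilon}+\frac{40\mu}\epsilon+2\ \text{ tests}\qquad\text{and}\qquad 2+\frac{24\log(1+\mu)}\epsilon\ \text{ batches}.$$

*Proof:* Summing the drops in Lemma 6 shows that the expected number of regular batches is at most $24\log(1+\mu)/\epsilon$. Every other batch ends the run with probability at least $1/2$, so there are at most two of those in expectation. Besides the tests counted in Lemma 5, each batch contains only the pool $A_i$. The bound on tests follows from $24\log(1+\mu)\le36\mu$. $\Box$

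*Remark:* Every zero-error policy needs at least $H$ tests in expectation. A term linear in $\mu$ is also unavoidable in general, as the uniform prior on the $d$-subsets of $d+1$ items shows.

### 5.3. Bounding the Number of Batches from Below

The adversary of Theorem 2 applies to deterministic policies only. We now give a distributional lower bound.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $d=2^L$ with $L\ge1$, and let $h\ge CL^3$. There is a prior on at most $2^h$ sets of size $d$ such that, for every $1\le s\le L$, every randomized policy with at most $s$ batches and at most*
$$T=c\,\frac{d^{1/s}}{\log^2(d^{1/s})}\,h$$
*tests identifies $X$ with probability at most $1/4$.*

We first describe the prior. Let $b=\lfloor h/(11(L+1))\rfloor$, $N=2^b$, and $M=N^{11}$. For large $C$ and $c\le1$,
$$T\le dh,\qquad b\ge\frac h{44L},\qquad(dh+1)^L\le N^{1/4}.\tag{8}$$

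Attach a block of $N$ items to each leaf of a complete binary tree of depth $L$. For a node $v$, let $V_v$ be the set of items below it. A *transversal* of $v$ has one item in each block below $v$.

Assign the root to the empty string. For each string $a\in\{1,\dots,M\}^i$ with $1\le i\le L$, choose a uniform child $v(a)$ of the node assigned to its prefix of length $i-1$. Also choose a uniform transversal of the sibling of $v(a)$. For each string of length $L+1$, choose a uniform item in the block reached by its prefix of length $L$. All these choices are independent.

A string of length $L+1$ thus determines a path $v_0,\dots,v_L$ and a transversal $X$ of the root, formed from the items chosen along its prefixes. Once the choices are fixed, the prior is obtained by drawing this string uniformly.

For a prefix $a$ of length $i\le L$, let $\Pr_a$ be the law of $(X,v_L)$ given $a$. Let $\Pr^*_a$ be the following *ideal* law. The set $X\setminus V_{v(a)}$ is the one determined by $a$. The set $X\cap V_{v(a)}$ is a uniform transversal, and $v_L$ is an independent uniform leaf below $v(a)$. A *pattern* is an event that specifies the outcomes of at most $dh+2$ fixed tests.

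**Lemma 7.** *The choices can be fixed so that, for every such prefix $a$, pattern $\mathcal A$, and leaf $w$,*
$$\bigl|\Pr\nolimits_a[\mathcal A,\ v_L=w]-\Pr\nolimits^*_a[\mathcal A,\ v_L=w]\bigr|\le N^{-4}.$$

*Proof:* Condition on the choices made for $a$ and its prefixes. The first probability is an average of $M$ independent $[0,1]$-valued variables, one for each next symbol. Each has the second probability as its mean. By Hoeffding's inequality, the claim fails with probability at most $2e^{-2N^3}$. By (8), there are at most $2^N$ prefixes, $2^{N^2}$ patterns, and $N$ leaves. A union bound completes the proof. $\Box$

*Proof of Theorem 4:* Fix the prior given by Lemma 7. By averaging, we may assume that the policy is deterministic. Let $t_r$ be the size of batch $r$.

Let $m_{r,i}$ count the tests of batch $r$ that meet $X$ but miss $X\setminus V_{v_i}$. This number is nonincreasing in $i$, and we set it to zero for $i>L$. Define $\phi(t,m)=m\log(et/m)$, with $\phi(t,0)=0$. This function is nondecreasing for $m\in[0,t]$. For every $g\ge0$, it satisfies
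$$\binom tm\le2^{\phi(t,m)},\qquad\phi(t,m)\le gm+2^{1-g}t,\tag{9}$$
where the second bound follows from $\ln(ey)\le y$.

Call depth $i\le L$ *fresh after $r$ batches* if
$$\sum_{r'\le r}\phi(t_{r'},m_{r',i})\le b/2.$$
Let $I_r$ be the least fresh depth, or $L+1$ if there is none. The fresh depths are exactly $I_r,\dots,L$, and $0=I_0\le I_1\le\cdots$. The prefix of length $i$ and the transcript $\psi_r$ determine $m_{r',i'}$ for all $r'\le r$ and $i'\le i$. They therefore determine whether $I_r=i$.

*Few transcripts leave a depth fresh.* Fix a prefix of length $i$. Given the earlier batches, the outcome of batch $r$ is determined by the set of tests counted by $m_{r,i}$. Give this outcome mass $\bigl((dh+1)\binom{t_r}{m_{r,i}}\bigr)^{-1}$. These masses sum to at most one, and so do their products over the first $r$ batches. By (8) and (9), a transcript that leaves depth $i$ fresh has mass at least $N^{-3/4}$. Hence there are at most $N^{3/4}$ such transcripts.

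Given a prefix of length $L$, every value of $X$ has probability at most $2/N$, by Lemma 7 applied to an individual test. It follows that
$$\Pr[\text{the output is correct and }I_s\le L]\le2N^{-1/4}\le1/8.\tag{10}$$

*A batch reveals little about distant depths.* Fix a prefix $a$ of length $i$ and a transcript $\psi_{r-1}$ for which $I_{r-1}=i$. Let $Q$ be a test of batch $r$, and let $0\le g\le L-i$. For each node $u$ at depth $i+g$ below $v(a)$, consider the pattern
$$\mathcal A_u=\{\psi_{r-1}\text{ occurs},\ \ Q\cap V_u\text{ is positive},\ \ Q\setminus V_u\text{ is negative}\}.$$
These events are disjoint. Under the ideal law, the path is uniform and independent of $X$, so
$$\sum_u\Pr\nolimits^*_a[\mathcal A_u,\ v_{i+g}=u]\le2^{-g}\Pr\nolimits^*_a[\psi_{r-1}].$$
By Lemma 7, the same inequality holds for $\Pr_a$ up to an additive $2dN^{-4}$.

Sum it over the at most $dh$ tests and the at most $N^{3/4}$ transcripts. Then average over prefixes and sum over $i$. By (8), this gives
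$$\mathbb E\,m_{r,I_{r-1}+g}\le2^{-g}\,\mathbb Et_r+N^{-2}.\tag{11}$$

*Counting depths.* Put $g_0=\lfloor L/s\rfloor-1$ and
$$\Lambda=\sum_{r=1}^s\sum_{g=g_0}^L\phi(t_r,m_{r,I_{r-1}+g}).$$
By (9) and (11),
$$\mathbb E\Lambda\le T\sum_{g\ge g_0}(g+2)2^{-g}+1\le\frac{24LT}{s\,d^{1/s}}+1.$$

Suppose that $I_s=L+1$, so every depth eventually ceases to be fresh. At most $sg_0$ depths lie in one of the intervals $[I_{r-1},I_{r-1}+g_0)$. For any other depth $i$, all terms $\phi(t_r,m_{r,i})$ up to and including the batch in which it ceases to be fresh appear in $\Lambda$. Each such depth contributes more than $b/2$, and there are at least $L+1-sg_0>s$ of them. By Markov's inequality and (8),
$$\Pr[I_s=L+1]\le\frac{2\,\mathbb E\Lambda}{sb}\le2112\,c+\frac2b\le\frac18$$
for small $c$ and large $C$. Together with (10), this proves the theorem. $\Box$

**Corollary 1.** *Fix a constant $B$. For all large powers of two $d$, there is a prior with $\mu=d$ such that every policy with error probability at most $1/4$ and at most $B(H+\mu)$ expected tests needs $\Omega_B(\log\mu)$ expected batches.*

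*Proof:* Apply Theorem 4 with $h=d$, so that $H+\mu\le2h$. Suppose that the policy uses $\bar s$ batches in expectation. Abort it before it exceeds $s=\lfloor8\bar s\rfloor+1$ batches or $16Bh$ tests. By Markov's inequality, it still succeeds with probability at least $1/2$. Hence either $s>L$, or $16B>c\,2^{L/s}(s/L)^2$. In both cases $s=\Omega_B(L)$. $\Box$

## 6. Conclusion

We determined the worst-case deterministic cost of group testing over arbitrary classes for every number of batches, up to absolute constants. For both arbitrary classes and arbitrary priors, logarithmically many batches are necessary and sufficient to attain the sequential bounds up to a constant factor. Two finer questions remain: whether randomized policies can save the full squared logarithm allowed by Theorem 4, and whether the factor $1/\epsilon$ in the batch bound of Theorem 3 is necessary.
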